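\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqdef}{\doteq}
\newcommand{\rf}[1]{\overline{#1}}
\newcommand{\com}{\mathsf{com}}
\newcommand{\cut}{\mathsf{cut}}

\title{A Mixing-Free Reduction from Markov Chain Testing \\ to Distribution Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to convert a single trajectory of an unknown Markov chain into independent observations. We show that for every chain on $d$ states, $\bigO(dr)+\tO(d)$ steps suffice to locate a nearly stationary distribution $\nu$ and to output $r$ times $|\mathrm{supp}\,\nu|$ independent transitions started from $\nu$. We assume neither irreducibility, nor reversibility, nor mixing, we use no reference chain, and the term $dr$ is optimal. The Hellinger distance between the resulting distributions controls the Kazakos contrast, so that testers designed for independent data apply to Markov chains as black boxes, for simple and composite hypotheses alike.
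\end{abstract}

\section{Introduction}

Reductions organize much of distribution testing. Goldreich \cite{goldreich} showed that identity to any distribution can be tested with a uniformity tester, and Wolfer and Watanabe \cite{ww} initiated a similar program for Markov chains by reducing identity testing of reversible chains to that of symmetric chains. Their reduction ends at another Markovian problem, in which the dependence between observations remains to be dealt with. We give a reduction that ends at independent observations, and that is the same for all chains and all hypotheses.

\paragraph{Informal problem statement ---}
We observe one trajectory $X_1^n$ of an unknown transition matrix $P$ on $d$ states, started arbitrarily. We wish to produce independent pairs $(x,y)$, where $x$ follows a distribution $\nu$ of our choice and $y$ follows $P(x,\cdot)$. The pairs should be numerous, and their law should reveal whether $P$ is far from a given class of chains. We cannot wait for the chain to mix, and a state seen often so far may never be seen again. Nor can we simply keep the states that turned out to be well visited, since visit counts depend on the transitions that we would output.

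\paragraph{Related work ---}
Under the contrast \eqref{eq:K} below, Daskalakis, Dikkala and Gravin \cite{ddg} reduce identity testing of symmetric chains to the independent case with $\tO(d/\eps+h)$ steps, where $h$ is a hitting time, and they prove a lower bound of $\Omega(d/\eps)$. Cherapanamjeri and Bartlett \cite{cb} remove $h$ and obtain $\tO(d/\eps^4)$. Theirs is the closest work to ours, and the idea of sampling inside one nearly closed set of states is due to them. They find this set by partitioning the known symmetric reference. Fried and Wolfer \cite{fw} extend the method to reversible pairs with nearly equal stationary distributions, using $\tO(1/(\rf\pi_\star\eps^4))$ steps, where $\rf\pi_\star$ is the least stationary probability. Under further assumptions, \cite{ww} recovers this bound through Markov embeddings. Under row-wise distances, reductions to the independent case cost a mixing time \cite{wk} or a $k$-cover time \cite{cdl}, neither of which is bounded in terms of $d$. Estimation without mixing assumptions is the subject of the recent preprint \cite{agnostic}.

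\paragraph{Contribution ---}
Our main result (Theorem~\ref{thm:main}) is a polynomial-time procedure that extracts independent transitions from an arbitrary chain, at a rate of $\Omega(n/d)$ per retained state. This rate is optimal (Theorem~\ref{thm:lower}). As the procedure needs no reference, it transfers testers of any property from distributions to chains (Theorem~\ref{thm:transfer}). The proximity parameter loses a constant factor for reversible alternatives. For general alternatives it loses a logarithmic factor, after a slight smoothing of the property. We illustrate this with identity, memorylessness, lumpability and a robust testing problem (Corollary~\ref{cor}).

\section{Preliminaries}

Let $\calX$ be a set of $d\ge2$ states, $\calP(\calX)$ the set of distributions on it, and $\calW(\calX)$ the set of all row-stochastic matrices. We write $U$ for the matrix with all entries $1/d$, $\rho$ for the spectral radius and $\circ$ for entrywise operations. The letters $C,c$ denote positive universal constants whose values may vary.

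\paragraph{Contrast function ---}
As in \cite{kazakos,ddg}, for $P,Q\in\calW(\calX)$ we set
\begin{equation}\label{eq:K}
K(P,Q)\eqdef 1-\rho\big(P^{\circ1/2}\circ Q^{\circ1/2}\big).
\end{equation}
For distributions, $H^2(\mu,\mu')\eqdef1-\sum\sqrt{\mu\mu'}=\frac12\sum(\sqrt\mu-\sqrt{\mu'})^2$ is the squared Hellinger distance. It is at most the total variation distance.

\paragraph{Edge measures ---}
For $\nu\in\calP(\calX)$ with support $S$, let $(\nu\otimes P)(x,y)\eqdef\nu(x)P(x,y)$. Its \emph{censored} version, a distribution on $S\times(S\cup\{\bot\})$, merges all $y\notin S$ into one symbol $\bot$. We write $H_\nu^2(P,Q)$ for the squared Hellinger distance between the censored versions of $\nu\otimes P$ and $\nu\otimes Q$.

\paragraph{Excursions and commute times ---}
Let $P$ be irreducible with stationary distribution $\pi$, and let $h(x,y)$ be the expected time to hit $y$ from $x$, with $h(x,x)=0$. The commute time $\com(x,y)\eqdef h(x,y)+h(y,x)$ is a metric. An excursion from $z$ runs from a visit to $z$ until the next one. Its mean length is $1/\pi(z)$, and it visits $x$ on average $\pi(x)/\pi(z)$ times. For $x\neq z$, it visits $x$ with probability
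\begin{equation}\label{eq:escape}
p_x=\frac{1}{\pi(z)\,\com(z,x)},
\end{equation}
and we put $p_z=1$. None of these facts requires reversibility \cite[Chapter~2]{af}.

\paragraph{Cycle weights ---}
Loop erasure reads a trajectory while maintaining a self-avoiding path. Whenever the next state already lies on the path, the directed simple cycle just formed is erased. A holding step is a cycle of length one. We use the following theorem \cite[Theorem~1.3.3]{jqq}: for irreducible $P$ and each simple cycle $\Gamma$, the number of erasures of $\Gamma$ up to time $t$, divided by $t$, converges almost surely to a constant $w(\Gamma)$ that does not depend on the initial state. When we start at $z$, the path is reset at each return to $z$. The law of large numbers therefore gives, for every $z$,
\begin{equation}\label{eq:cycles}
\mathbb{E}\big[\text{number of erasures of $\Gamma$ in an excursion from $z$}\big]=w(\Gamma)/\pi(z).
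\end{equation}
In set operations we identify a cycle with its set of states.

\paragraph{Low-diameter partitions ---}
For every metric $D$ on $d$ points and every $\Delta>0$, there is a random partition into blocks of diameter at most $\Delta$ that separates each pair $x,y$ with probability at most $C\log(d)\,D(x,y)/\Delta$ \cite{bartal}.

\section{The unrestricted reduction problem}

\begin{definition}
An \emph{ideal sample} for $P$ is a random pair $(\nu,Z_1^m)$, with $\nu\in\calP(\calX)$ and $m$ possibly random, such that conditionally on $(\nu,m)$ the variables $Z_1,\dots,Z_m$ are independent with law $\nu\otimes P$. We denote the support of $\nu$ by $S$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $r\in\mathbb{N}$ and $\alpha,\gamma\in(0,1/2]$. Write $L\eqdef\log(n/\gamma)$ and suppose that
\begin{equation}\label{eq:n}
n\ge Cd\left(\frac{r}{\gamma^2}+\frac{L^4}{\alpha\gamma^3}\right).
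\end{equation}
There is a randomized polynomial-time procedure with input $X_1^n$ that has the following property. For every $P\in\calW(\calX)$ and every initial distribution, its run can be coupled with an ideal sample $(\nu,Z_1^m)$ for $P$, of size $m=r|S|$, so that with probability at least $1-\gamma$ all of the following hold.
\begin{enumerate}[$(i)$]
\item The procedure returns $(\nu,Z_1^m)$.
\item $H^2(\nu,\nu P)\le C\alpha$.
\item For every $\eta\in(0,1]$ and every $Q\in\calW(\calX)$ with $Q(X_t,X_{t+1})\ge\eta$ for all $t<n$,
\[
K(P,Q)\le C\log\Big(\frac{n}{\gamma\eta}\Big)\big(H_\nu^2(P,Q)+\alpha\big).
\]
\item If $P$ is irreducible and reversible, then $K(P,Q)\le C\big(H_\nu^2(P,Q)+\alpha\big)$ for every $Q\in\calW(\calX)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Sketch]
We stop at a random time and record a number of excursions from the current state. Among the states met by many of these excursions, a minimum cut finds a set $S$ that is densely visited and that cuts few erased cycles. Later excursions then supply fresh transitions out of $S$. Such a set exists because two states on a typical erased cycle are close in commute time (Lemma~\ref{lem:foster}). Since the gradient of any function sums to zero around a cycle, the rows in $S$ retain the contrast (Lemma~\ref{lem:contrast}). The proof is completed in Section~\ref{sec:proofs}.
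\end{proof}

For a nonempty property $\calV\subset\calW(\calX)$ and $\beta\in(0,1)$, we define the complexity per state $r(\calV,\beta)$ of the corresponding problem with independent data. It is the least $r\in\mathbb{N}$ such that, for every known $\nu$, some test using $r|S|$ independent draws from $\nu\otimes P$ distinguishes
\[
P\in\calV\qquad\text{from}\qquad \inf_{Q\in\calV}H_\nu^2(P,Q)\ge\beta
\]
with error probability at most $1/10$.

\begin{theorem}\label{thm:transfer}
Let $\eps,\delta\in(0,1)$. The hypothesis $P\in\calV$ can be tested with error probability at most $\delta$, from one arbitrarily started trajectory of length
\[
\bigO\left(d\Big(r(\calV,\beta)+\frac{\log^4(d/\eps)}{\beta}\Big)\log\frac2\delta\right),
\]
against each of the following alternatives.
\begin{enumerate}[$(a)$]
\item $P$ is irreducible and reversible, and $K(P,Q)>\eps$ for all $Q\in\calV$. Here $\beta=c\eps$.
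\item $P$ is arbitrary, and $K(P,(1-\beta)Q+\beta U)>\eps$ for all $Q\in\calV$. Here $\beta=c\eps/\log(d/\eps)$.
\item $P$ is arbitrary, $\calV=\{\rf P\}$ and $K(P,\rf P)>\eps$. Here $\beta=c\eps/\log(d/\eps)$.
\end{enumerate}
\end{theorem}

When $\calV$ is convex and contains $U$, case $(b)$ covers every $P$ at contrast more than $\eps$ from all members of $\calV$. Recall that $P$ is $\kappa$-lumpable, for a surjection $\kappa\colon\calX\to[q]$, when $P(x,\kappa^{-1}(j))$ depends on $x$ only through $\kappa(x)$ for every $j$.

\begin{corollary}\label{cor}
Against all chains at contrast more than $\eps$ from the property, the following trajectory lengths suffice for error probability $1/3$.
\begin{enumerate}[$(1)$]
\item Identity to an arbitrary $\rf P$: $\tO(d/\eps)$.
\item Memorylessness, that is, equality of all rows of $P$: $\tO(d/\eps)$.
\item Lumpability under a given $\kappa\colon\calX\to[q]$: $\tO\big(d\min\{q^{1/3}/\eps^{4/3},\,q^{1/2}/\eps\}\big)$.
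\end{enumerate}
Moreover, for fixed $\eps$, a length of $\bigO(d^2/\log d)$ suffices to distinguish chains whose rows are all within total variation $c\eps$ of those of $\rf P$ from irreducible reversible chains with $K(P,\rf P)>\eps$.
\end{corollary}

\begin{remark}
In case $(c)$, the problem that remains is identity testing on $|S|(|S|+1)$ symbols, at total variation distance at least $\beta$. Composing with \cite{goldreich}, identity to any Markov chain thus reduces, for constant error probability, to one call to a uniformity tester on $\bigO(|S|^2)$ symbols with proximity $\Omega(\beta)$.
\end{remark}

One might hope to extract $\Omega(n)$ transitions, whatever the size of $S$. Our last result rules this out, and shows that the term $dr$ in \eqref{eq:n} is necessary.

\begin{theorem}\label{thm:lower}
Let $n\ge d\ge40$. Suppose that for every $P\in\calW(\calX)$, the output of some procedure on $X_1^n$ can be coupled to equal an ideal sample for $P$ with probability at least $9/10$. Then for some $P$, with probability at least $1/2$, the output satisfies $m\le C(n/d)\sqrt{|S|}$. In particular, guaranteeing $m\ge r|S|$ requires $n=\Omega(dr)$, and no procedure can guarantee more than $Cn/\sqrt d$ transitions.
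\end{theorem}

\begin{remark}
The factor $\log(1/\eta)$ in Theorem~\ref{thm:main}$(iii)$ is also needed. Let $P$ be a deterministic cycle on $\calX$. Given $\nu$, pick $x$ with $\nu(x)\le1/d$, and let $Q$ agree with $P$ except that it holds at $x$ with probability $1-\eta$. Then $H_\nu^2(P,Q)\le1/d$, whereas $K(P,Q)=1-\eta^{1/(2d)}$. We do not claim that the powers of $L$ and $\gamma$ in \eqref{eq:n} are optimal.
\end{remark}

\section{Localization of Markov chains}\label{sec:local}

\paragraph{The procedure ---}
We assume \eqref{eq:n} throughout, and put $b\eqdef\lceil80L\rceil$ and $R\eqdef8r+L/\alpha$.
\begin{enumerate}
\item Draw $T$ uniformly from $[n]$ and let $z\eqdef X_T$. If this is the $j$th visit to $z$, let $k\eqdef\lceil\gamma j\rceil$.
\item Read the next $k$ excursions from $z$. We call them the \emph{pilot}, and denote by $\sigma$ the time at which they end. Let $N(x)$ count the times $T\le t<\sigma$ with $X_t=x$, and let $B$ be the set of states visited by at least $b$ of the excursions. Loop erasure partitions the transitions of the pilot into simple cycles $\Gamma_1,\Gamma_2,\dots$. Find a set $S$ with $z\in S\subset B$ and
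\begin{equation}\label{eq:feasible}
\frac{\cut(S)}{\alpha}+R|S|\le N(S),\qquad\text{where }\ \cut(S)\eqdef\sum_i\frac{|\Gamma_i\cap S|\,|\Gamma_i\setminus S|}{|\Gamma_i|}.
\end{equation}
\item Let $\nu(x)\eqdef N(x)/N(S)$ for $x\in S$, let $m\eqdef r|S|$, and draw $V_1,\dots,V_m$ independently from $\nu$. If $V_l$ is the $i$th occurrence of $x$ in this list, let $Z_l$ be the $i$th transition made from $x$ at a time $t\geq\sigma$. Return $(\nu,Z_1^m)$.
\end{enumerate}
The procedure aborts if no such $S$ exists or if the trajectory ends too early. The function $\cut$ is the cut function of the graph in which each $\Gamma_i$ contributes a clique with edge weights $1/|\Gamma_i|$. Minimizing $\cut(S)/\alpha+\sum_{x\in S}(R-N(x))$ over $z\in S\subset B$ is therefore one minimum cut computation. The use of a random time to make the past predictive is reminiscent of \cite{drucker}.

\paragraph{Independence ---}
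Step 3 is the sampling device of \cite{ddg}, which rests on the array representation of \cite{billingsley}.

\begin{lemma}\label{lem:ideal}
The run can be coupled with an ideal sample of size $r|S|$ that equals the output whenever the procedure does not abort.
\end{lemma}

\begin{proof}
If the procedure aborts before Step 3, use a fixed point mass and fresh draws. Otherwise, condition on $T$ and $X_1^\sigma$, which determine $\nu$ and $m$. By the strong Markov property, we may generate the rest of the trajectory from independent variables $Y_{x,i}\sim P(x,\cdot)$, for $x\in\calX$ and $i\geq1$, by letting the $i$th transition from $x$ go to $Y_{x,i}$. If $V_l$ is the $i$th occurrence of $x$, set $Z_l=(x,Y_{x,i})$, whether or not the trajectory ever uses this entry. Given $V_1^m$, distinct indices $l$ use distinct entries. Hence the $Z_l$ are independent with law $\nu\otimes P$.
\end{proof}

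\paragraph{Predicting visits ---}
For irreducible $P$ we continue the trajectory indefinitely, so that the pilot is always defined. Let $N'(x)$ count the visits to $x$ in the $k$ excursions that follow the pilot, and let $\ell\eqdef k/\pi(z)$.

\begin{lemma}\label{lem:regular}
Let $P$ be irreducible. Conditionally on $T$ and $X_1^T$, with probability at least $1-\gamma$, the set $B$ contains every $x$ with $kp_x\ge2b$, and every $x\in B$ satisfies
\[
\ell\pi(x)/2\le N(x),N'(x)\le2\ell\pi(x).
\]
\end{lemma}

\begin{proof}
The number of pilot excursions visiting $x$ is binomial with mean $kp_x$. By Chernoff's bound, except with probability $e^{-b/6}$, we have $x\in B$ if $kp_x\ge2b$, and $x\notin B$ if $kp_x<b/2$.

Now let $kp_x\ge b/2$. Given that an excursion visits $x$, its number of visits is geometric on $\{1,2,\dots\}$, with mean $g=\pi(x)/(\pi(z)p_x)$ and $i$th moment at most $i!\,g^i$. Thus $N(x)/g$ is a sum of $k$ independent nonnegative variables with mean $p_x$ and $i$th moment at most $i!\,p_x$. Bernstein's inequality gives
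\[
\mathbb{P}\big(|N(x)/g-kp_x|>kp_x/2\big)\le2e^{-kp_x/20}\le2e^{-b/40},
\]
and likewise for $N'(x)$. We have $kp_xg=\ell\pi(x)$, and the total failure probability is at most $5de^{-b/40}\le\gamma$.
\end{proof}

\paragraph{Cycles and commute times ---}
For irreducible $P$, define the symmetric weights
\[
G(x,y)\eqdef\sum_{\Gamma\ni x,y}\frac{w(\Gamma)}{|\Gamma|}.
\]
An excursion from $x$ erases exactly one cycle containing $x$, namely its last. By \eqref{eq:cycles}, that cycle equals $\Gamma\ni x$ with probability $w(\Gamma)/\pi(x)$. In particular $\sum_yG(x,y)=\pi(x)$, so $G$ is a distribution on $\calX^2$. Equation \eqref{eq:cycles} also gives, for every fixed set $S$,
\begin{equation}\label{eq:meancut}
\mathbb{E}\big[\cut(S)\mid T,X_1^T\big]=\ell\,G(S\times S^c).
\end{equation}
The next lemma plays the role that Foster's theorem plays in the clustering of undirected graphs by effective resistance \cite{aalo}. It holds without reversibility, and it controls whole cycles.

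\begin{lemma}\label{lem:foster}
For irreducible $P$ and every $\Delta>0$, we have $G\{(x,y)\colon\com(x,y)\ge\Delta\}\le4d/\Delta$. Moreover, $\calX$ has a partition into blocks of commute diameter at most $\Delta$ such that the separated pairs have $G$-mass at most $Cd\log(d)\log(2+\Delta)/\Delta$.
\end{lemma}

\begin{proof}
Fix $x$, and let $a_x$ be the probability that an excursion from $x$ visits $F_x\eqdef\{y\colon h(y,x)\ge\Delta/2\}$. By the strong Markov property, the mean length $1/\pi(x)$ of the excursion is at least $a_x\Delta/2$. The last erased cycle consists of states of the excursion, so
\[
\sum_{y\in F_x}G(x,y)\le\sum_{\Gamma\ni x,\ \Gamma\cap F_x\ne\emptyset}w(\Gamma)\le\pi(x)a_x\le\frac2\Delta.
\]
If $\com(x,y)\ge\Delta$, then $y\in F_x$ or $x\in F_y$. Summing over $x$ and using the symmetry of $G$ proves the first claim. Applying it at the thresholds $u\Delta$ yields
\[
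\sum_{x,y}G(x,y)\min\Big\{1,\frac{\com(x,y)}\Delta\Big\}\le\int_0^1\min\Big\{1,\frac{4d}{u\Delta}\Big\}\,du\le\frac{Cd\log(2+\Delta)}\Delta.
\]
The second claim follows by averaging over a random low-diameter partition.
\end{proof}

\begin{lemma}\label{lem:abort}
For every $P\in\calW(\calX)$, the procedure aborts with probability at most $8\gamma$.
\end{lemma}

\begin{proof}
Replacing $P$ by $(1-\gamma/n)P+(\gamma/n)U$ changes the law of $X_1^n$ by at most $\gamma$ in total variation. It thus suffices to prove the bound $7\gamma$ when all entries of $P$ are at least $\gamma/(nd)$. Then $P$ is irreducible and $1\le\ell\le(n/\gamma)^3$.

\emph{The trajectory is long enough.} Suppose that $X_1^n$ visits $x$ exactly $J$ times. Its $j$th visit is followed by fewer than $2\lceil\gamma j\rceil$ further visits only if $J-j<2\gamma J+2$. Summing over $x$, the $2k$ excursions after time $T$ end by time $n$, except with probability $2\gamma+3d/n\le3\gamma$.

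\emph{All requests are served.} Suppose that Step 2 finds a set $S$. By \eqref{eq:feasible}, $m\le N(S)/8$. The number of occurrences of $x\in S$ in $V_1^m$ is thus binomial with mean at most $N(x)/8$, where $N(x)\ge b$. Except with probability $de^{-b/24}\le\gamma$, it is at most $N(x)/4$ for all $x\in S$. On the event of Lemma~\ref{lem:regular}, which fails with probability at most $\gamma$, we have $N(x)/4\le N'(x)$.

\emph{A hierarchy of candidates.} Call \emph{scales} the powers of two in $[1,(n/\gamma)^3]$. There are $\bigO(L)$ of them. For each scale $s$, take the partition of Lemma~\ref{lem:foster} with $\Delta=s/(2b)$, and let $\Pi_s$ be the common refinement of the partitions at all scales $s'\ge s$. The partitions $\Pi_s$ are deterministic and nested, and the blocks of $\Pi_s$ have diameter at most $s/(2b)$. Summing a geometric series,
\begin{equation}\label{eq:leak}
s\sum_{S\in\Pi_s}G(S\times S^c)\le CdL^3.
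\end{equation}
For $S\in\Pi_s$, call the pair $(S,s)$ \emph{sparse} if $s\pi(S)<4R|S|$, and \emph{leaky} if $G(S\times S^c)>\alpha\gamma\pi(S)/4$.

Each time $t\in[n]$, if chosen as $T$, determines values of $z$, $k$ and $\ell$. Assign to $t$ the scale $s$ with $s\le\ell<2s$ and the block of $\Pi_s$ containing $z$. Call $t$ \emph{bad} if this pair is sparse or leaky, or if $k<2b$. We bound the number of bad times along any fixed trajectory.

If the $j$th visit to $x$ has scale at most $s$, then $\gamma j<2s\pi(x)$. Hence, for every $S$ and $s$,
\begin{equation}\label{eq:count}
\big|\{t\colon X_t\in S\text{ and $t$ has scale at most }s\}\big|\le2s\pi(S)/\gamma.
\end{equation}
By \eqref{eq:leak} and \eqref{eq:count}, leaky pairs account for at most $CdL^3/(\alpha\gamma^2)$ times per scale. For sparse pairs, write $(S,s)\preceq(S',s')$ when $S\subset S'$ and $s\le s'$. Since the partitions are nested, the maximal sparse pairs have disjoint blocks. A time whose pair is sparse is counted in \eqref{eq:count} for one of these maximal pairs, so there are at most $8Rd/\gamma$ such times. Finally, at most $2bd/\gamma$ times have $k<2b$. By \eqref{eq:n}, $T$ is bad with probability at most $\gamma$.

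\emph{The candidate is feasible.} Condition on $T$ and $X_1^T$, suppose that $T$ is not bad, and let $(S,s)$ be its pair. By \eqref{eq:escape}, $kp_x=\ell/\com(z,x)\ge2b$ for $x\in S\setminus\{z\}$, and also $kp_z\ge2b$. On the event of Lemma~\ref{lem:regular} we thus have $z\in S\subset B$ and $N(S)\ge\ell\pi(S)/2$. As the pair is not sparse, $R|S|\le\ell\pi(S)/4$. As it is not leaky, \eqref{eq:meancut} and Markov's inequality give $\cut(S)/\alpha\le\ell\pi(S)/4$, except with probability $\gamma$. Then \eqref{eq:feasible} holds.

The exceptional probabilities add up to $7\gamma$.
\end{proof}

\section{Contrast preservation}

We return to the original matrix $P$, and show that any set satisfying \eqref{eq:feasible} retains the contrast. For $S\subset\calX$, $\phi\colon\calX\to\mathbb{R}$ and $x\in S$, define
\[
u_\phi(x,y)\eqdef
\begin{cases}
\phi(y)-\phi(x)\text{ clipped to }[-1/2,1/2]&\text{if }y\in S,\\
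-1/2&\text{otherwise, including }y=\bot.
\end{cases}
\]
Call $\phi$ \emph{admissible} if it increases by at most $1/2$ along every transition of the pilot. We write $\mu$ for the censored version of $\nu\otimes P$. The next lemma is a truncated form of the statement that $\nu$ has a small Donsker--Varadhan rate.

\begin{lemma}\label{lem:dv}
With probability at least $1-\gamma$, either the procedure aborts, or every admissible $\phi$ satisfies
\begin{equation}\label{eq:dv}
\sum_{x,y}\mu(x,y)\big(e^{u_\phi(x,y)}-1\big)\ge-8\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Condition on $T$ and $X_1^T$. For a fixed nonempty $S$ and a fixed $\phi$, let
\[
M(S,\phi)\eqdef\sum_{\substack{T\le t<\min(\sigma,n)\\X_t\in S}}\Big(u_\phi(X_t,X_{t+1})-\sum_yP(X_t,y)\big(e^{u_\phi(X_t,y)}-1\big)\Big).
\]
Since $1+a\le e^a$, the exponentials of the partial sums form a supermartingale. Therefore $\mathbb{P}(M(S,\phi)>5|S|L)\le(\gamma/n)^{5|S|}$.

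The function $u_\phi$ depends only on the restriction of $\phi$ to $S$. It is unchanged if we translate $\phi$, or shrink to $1/2$ every larger gap between consecutive values of this restriction. So we may assume that these values lie in $[0,|S|/2]$. Rounding them down to multiples of $1/n$ changes $u_\phi$ by at most $1/n$, and $M$ by at most $3$. There are at most $n^{3i}$ rounded pairs $(S,\phi)$ with $|S|=i$. By a union bound, with probability at least $1-\gamma$,
\begin{equation}\label{eq:uniform}
M(S,\phi)\le8|S|L\qquad\text{for all nonempty $S$ and all $\phi$}.
\end{equation}

Now let $S$ be the selected set, let $\phi$ be admissible, and let $\Gamma$ be a cycle of the pilot with $i$ states inside $S$ and $o$ states outside. Let $\Sigma$ be the sum of $u_\phi$ over the edges of $\Gamma$ that start in $S$. Clearly $\Sigma\ge-i/2$. On the edges of $\Gamma$, the function $\max\{\phi(y)-\phi(x),-1/2\}$ takes values in $[-1/2,1/2]$, has a nonnegative sum, and equals $u_\phi$ when both endpoints are in $S$. Exactly $o$ edges start outside $S$, and at most $o$ edges leave $S$. Hence also $\Sigma\ge-3o/2$, and so
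\[
\Sigma\ge-\tfrac32\min\{i,o\}\ge-\frac{3io}{i+o}.
\]
Summing over cycles and using \eqref{eq:uniform}, the left side of \eqref{eq:dv} is at least $-(3\cut(S)+8|S|L)/N(S)$. By \eqref{eq:feasible}, $\cut(S)+|S|L\le\alpha N(S)$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:contrast}
With probability at least $1-3\gamma$, either the procedure aborts, or statements $(ii)$, $(iii)$ and $(iv)$ of Theorem~\ref{thm:main} hold.
\end{lemma}

\begin{proof}
We work on the intersection of the following events, each of probability at least $1-\gamma$: that of Lemma~\ref{lem:dv}; the event that $P(X_t,X_{t+1})\ge\gamma/(nd)$ for all $t<n$; and, if $P$ is irreducible, that of Lemma~\ref{lem:regular}. Suppose that the procedure does not abort.

\emph{Statement $(ii)$.} Let $\nu'=\nu P$ and $\phi=\frac{\nu-\nu'}{4(\nu+\nu')}$, with $0/0=0$, and put $D=\sum\frac{(\nu-\nu')^2}{\nu+\nu'}$. As $|\phi|\le1/4$, the function $\phi$ is admissible, and $g=\phi(y)-\phi(x)$ satisfies $u_\phi(x,y)\le g$ and $|g|\le1/2$. Thus $e^{u_\phi}-1\le g+g^2$. Under $\nu\otimes P$, the mean of $g$ is $-D/4$, and the mean of $g^2$ is at most $2\sum(\nu+\nu')\phi^2=D/8$. So \eqref{eq:dv} gives $D\le64\alpha$, whence
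\begin{equation}\label{eq:exit}
H^2(\nu,\nu P)\le32\alpha,\qquad\sum_{x}\mu(x,\bot)=\nu'(S^c)\le64\alpha.
\end{equation}

\emph{A test function.} Fix $Q$, and assume that $K(P,Q)>0$, as otherwise there is nothing to prove. Let $A=P^{\circ1/2}\circ Q^{\circ1/2}$ and $\rho(A)<\lambda<1$. The column vector $v=\sum_{i\ge0}\lambda^{-i}A^i\mathbf 1$ is positive and satisfies $Av\le\lambda v$. For $x,y\in S$ put $\xi(x,y)=v(y)/v(x)$ and $\xi(x,\bot)=0$. Let $\mu'$ be the censored version of $\nu\otimes Q$, let $a=\sqrt{\mu\mu'}$, and abbreviate $H^2=H_\nu^2(P,Q)$. Summing over $S\times(S\cup\{\bot\})$,
\begin{equation}\label{eq:a}
\sum a\,\xi\le\lambda,\qquad\sum a=1-H^2.
\end{equation}

\emph{Statement $(iii)$.} We use a bounded transform of $\xi$, as is done with likelihood ratios in robust Hellinger tests \cite{baraud}. On observed transitions, $A(x,y)\ge\sqrt{\gamma\eta/(nd)}\ge\gamma\eta/n$, and so $v(y)/v(x)\le n/(\gamma\eta)$. Therefore $\phi=\theta\log v$ is admissible for
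\[
\theta=\frac1{2\log(n/(\gamma\eta))}\le\frac14 .
\]
Let $\psi=e^{u_\phi}-1$, so that $|\psi|\le1$. We claim that pointwise
\begin{equation}\label{eq:psi}
\psi+\psi^2/2\le\theta(\xi-1).
\end{equation}
If $u_\phi=-1/2$, the left side is $(e^{-1}-1)/2\le-1/4\le-\theta$. Otherwise, Bernoulli's inequality gives $\xi\ge((1+\psi)^2)^{1/(2\theta)}\ge1+(2\psi+\psi^2)/(2\theta)$, which is \eqref{eq:psi}.

Write $p=\sqrt\mu$ and $p'=\sqrt{\mu'}$. Since $p^2\le2a+(p-p')^2$,
\[
(\mu-a)\psi=p(p-p')\psi\le\tfrac14p^2\psi^2+(p-p')^2\le\tfrac12a\psi^2+\tfrac54(p-p')^2.
\]
Summing, and using \eqref{eq:dv}, \eqref{eq:psi} and \eqref{eq:a},
\[
-8\alpha\le\sum\mu\psi\le\sum a\big(\psi+\psi^2/2\big)+\tfrac52H^2\le\theta(\lambda-1)+3H^2.
\]
Letting $\lambda\downarrow\rho(A)$ gives $K(P,Q)\le(3H^2+8\alpha)/\theta$.

\emph{Statement $(iv)$.} Here sums range over $S\times S$, and $\top$ exchanges the two arguments. By Lemma~\ref{lem:regular}, $\nu/\pi$ varies by a factor of at most $4$ on $S$. Let $\phi=\frac14\log(\nu/\pi)$ on $S$, extended by $\phi(z)$ outside $S$. Its oscillation is below $1/2$, so it is admissible and no clipping occurs. Detailed balance gives $\mu e^{u_\phi}=\mu^{3/4}(\mu^\top)^{1/4}$ on $S\times S$. We drop the terms with $y=\bot$ from \eqref{eq:dv}, as they are nonpositive, and symmetrize to obtain
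\[
8\alpha\ge\tfrac12\sum\big(\mu^{1/4}-(\mu^\top)^{1/4}\big)\big(\mu^{3/4}-(\mu^\top)^{3/4}\big)\ge\tfrac38\sum(p-p^\top)^2.
\]
The last step uses $(s-t)(s^3-t^3)\ge\frac34(s^2-t^2)^2$. Thus $\sum(p-p^\top)^2\le22\alpha$. Since $\xi\xi^\top=1$, \eqref{eq:a} and the arithmetic--geometric mean inequality give
\[
\lambda\ge\sum\sqrt{aa^\top}=\sum a-\tfrac12\sum\big(\sqrt a-\sqrt{a^\top}\big)^2.
\]
Because $\sqrt a$ lies between $p$ and $p'$, we have $|\sqrt a-\sqrt{a^\top}|\le|p-p'|+|p-p^\top|+|p-p'|^\top$. The subtracted term is therefore at most $6H^2+33\alpha$. Finally, the inequality $a\le\frac32\mu+\frac12(p-p')^2$ at the points $(x,\bot)$, together with \eqref{eq:exit} and \eqref{eq:a}, shows that $\sum a\ge1-2H^2-96\alpha$. Letting $\lambda\downarrow\rho(A)$ gives $K(P,Q)\le8H^2+129\alpha$.
\end{proof}

\section{Proofs of Theorems~\ref{thm:main} and \ref{thm:transfer}}\label{sec:proofs}

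Lemmas~\ref{lem:ideal}, \ref{lem:abort} and \ref{lem:contrast} prove Theorem~\ref{thm:main} with failure probability $11\gamma$. Running the procedure with $\gamma/11$ in place of $\gamma$ affects only the constants. \qed

\medskip
We turn to Theorem~\ref{thm:transfer}. The empirical distribution of $m$ draws on $M$ symbols has expected squared Hellinger error at most $M/m$. Estimating the censored measure in this way shows that $r(\calV,\beta)\le Cd/\beta$ for every $\calV$. Apply Theorem~\ref{thm:main} with $r=r(\calV,\beta)$, $\alpha=\beta$ and $\gamma=1/10$. Condition \eqref{eq:n} holds for some
\[
n=\bigO\big(d(r+\log^4(d/\beta)/\beta)\big),\qquad\text{and then}\quad\log n=\bigO(\log(d/\beta)).
\]
We reject if the procedure aborts. In case $(c)$ we also reject if some observed transition has $\rf P$-probability below $\eta=1/(10nd)$. Otherwise, we run the test for independent data on $(\nu,Z_1^m)$ and return its answer.

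\paragraph{Completeness case.}
Let $P\in\calV$. Each of the three causes of rejection has probability at most $1/10$. For the last one, this is because the test is run on the ideal sample.

\paragraph{Soundness case.}
Suppose that the conclusions of Theorem~\ref{thm:main} hold, that we reach the final test, and that $H_\nu^2(P,Q)<\beta$ for some $Q\in\calV$. In case $(a)$, statement $(iv)$ gives $K(P,Q)\le C\beta$. In case $(c)$, statement $(iii)$ gives $K(P,\rf P)\le C\beta\log(d/\beta)$. In case $(b)$, the matrix $Q'=(1-\beta)Q+\beta U$ has entries at least $\beta/d$, and $H_\nu^2(P,Q')\le4\beta$ by the triangle inequality for $H$. So $(iii)$ gives $K(P,Q')\le C\beta\log(d/\beta)$.

For small enough $c$, each of these bounds is at most $\eps$, which contradicts the alternative. Hence we accept only if Theorem~\ref{thm:main} fails, or if $\inf_{Q\in\calV}H_\nu^2(P,Q)\ge\beta$ and the test errs on the ideal sample. This has probability at most $2/10$.

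Both bounds hold for every initial state. A majority vote over $\bigO(\log(2/\delta))$ consecutive segments of the trajectory therefore has error probability at most $\delta$. \qed

\begin{proof}[Proof of Corollary~\ref{cor}]
We use two testers from \cite{dkw}, for distributions on $M$ symbols. The first distinguishes $\chi^2(\mu\|\mu_0)\le c\beta$ from $H^2(\mu,\mu_0)\ge\beta$, for known $\mu_0$, with $\bigO(\sqrt M/\beta)$ draws. The second distinguishes $\mu_1=\mu_2$ from $H^2(\mu_1,\mu_2)\ge\beta$ with $\bigO(\min\{M^{2/3}/\beta^{4/3},M^{3/4}/\beta\})$ draws from each distribution.

$(1)$ The first tester, applied to the censored sample, gives $r(\{\rf P\},\beta)=\bigO(1/\beta)$. Apply case $(c)$.

$(2)$ We learn and then test, following \cite{adk}. Estimate the second marginal $\zeta$ of the censored measure by the add-one estimator $\hat\zeta$, omitting the symbol $\bot$ if $S=\calX$. With $m$ draws, $\mathbb{E}\,\chi^2(\zeta\|\hat\zeta)\le(|S|+1)/m$. If $P$ is memoryless, then $\mu=\nu\times\zeta$ and $\chi^2(\mu\|\nu\times\hat\zeta)=\chi^2(\zeta\|\hat\zeta)$. In any case, $\nu\times\hat\zeta$ is the censored measure of a memoryless chain. Running the first tester against it on fresh draws gives $r=\bigO(1/\beta)$. The property is convex and contains $U$, so case $(b)$ applies.

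$(3)$ Let $\mu_1$ be the law of $(x,\kappa(y))$ under $\nu\otimes P$, where all classes disjoint from $S$ are merged into one symbol. Obtain $\mu_2$ from $\mu_1$ by redrawing $x$ from $\nu$ conditioned on the class of $x$. Both can be sampled, and $\mu_1=\mu_2$ if $P$ is lumpable.

For a class $i$ that meets $S$, let $\widehat P(i,j)$ be the $\nu$-average of $P(x,\kappa^{-1}(j))$ over that class, and choose the other rows of the stochastic matrix $\widehat P$ arbitrarily. As in a Markov embedding \cite{ww-embed}, let
\[
Q(x,y)=\widehat P(\kappa(x),\kappa(y))\,\Lambda(x,y),
\]
where on each class $\Lambda(x,\cdot)$ is the conditional law of $P(x,\cdot)$, or the uniform law if that is undefined. Then $Q$ is lumpable. Drawing $y$ from $\Lambda$ and censoring maps $\mu_1$ and $\mu_2$ to the censored measures of $P$ and $Q$. Therefore $H_\nu^2(P,Q)\le H^2(\mu_1,\mu_2)$. The second tester, with $M\le2|S|\min\{|S|,q\}$, gives $r=\bigO(\min\{q^{1/3}/\beta^{4/3},q^{1/2}/\beta\})$. Lumpable matrices form a convex set containing $U$, so case $(b)$ applies.

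For the last claim, apply Theorem~\ref{thm:main} with $\gamma=1/10$ and $\alpha=c\eps$. The censored measures of $P$ and $\rf P$ are within total variation $c\eps$ in the first case. In the second case, by $(iv)$, they are at distance at least $2c\eps$ when $c$ is small enough. For fixed accuracy, this distance can be estimated from $\bigO(M/\log M)$ draws \cite{vv}. Here $M=|S|(|S|+1)$, so $r=\bigO(d/\log d)$ suffices.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}

Split $\calX$ into $J=\lfloor d/20\rfloor$ cyclically ordered layers of at least $20$ states each, and fix an initial state. Independently for each $x$, choose a uniformly random pair of distinct \emph{successors} in the next layer. Let $\theta=J/(20n)$. From $x$, the chain $P$ moves to each successor with probability $\theta/2$, and otherwise holds. Probabilities below include the choice of $P$. Call a sample \emph{forked} if, for some $x$, it contains the transitions from $x$ to both of its successors.

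\paragraph{The ideal sample is rarely forked.}
By Markov's inequality, except with probability $1/20$, the trajectory makes fewer than $J$ moves, and thus leaves no state twice. Suppose in addition that the output equals the ideal sample, and that this sample is forked. Then the output contains a pair $(x,y)$ with $x\neq y$ that was not observed, and the first such pair has $P(x,y)>0$.

All matrices consistent with the trajectory give it the same likelihood. Given the trajectory and the output, the successors of $x$ are therefore uniform among the pairs that contain the observed successor, if there is one. So when no state was left twice, the conditional probability that $y$ is a successor of $x$ is at most $2/20$. Altogether, the ideal sample is forked with probability at most $1/20+1/10+1/10=1/4$.

\paragraph{A large ideal sample is usually forked.}
Condition on $P$, $\nu$ and $m$. Each draw is a move with probability $\theta$. The origins of the moves are independent with law $\nu$, and each move picks one of two successors by a fair coin. By the birthday bound, among $\lceil3\sqrt{|S|}\rceil$ moves two share their origin with probability at least $1/2$. Such a group of moves is thus forked with probability at least $1/4$. Using disjoint groups, the sample is forked with probability at least $9/10$ once $m\ge C\sqrt{|S|}/\theta$.

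It follows that the ideal sample has $m\ge C\sqrt{|S|}/\theta$ with probability at most $(1/4)/(9/10)<1/3$. With probability at least $1-1/3-1/10>1/2$, the output equals the ideal sample and satisfies $m<C\sqrt{|S|}/\theta=\bigO((n/d)\sqrt{|S|})$. By averaging, the same holds for some fixed $P$. \qed

\end{document}
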